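# A relaxed hybrid steepest descent method whose conjugate gradient parameter may tend to one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed hybrid steepest descent method with conjugate gradient direction for minimizing a strongly convex function with Lipschitz gradient over the fixed points of a nonexpansive operator in a closed convex subset of a Hilbert space. Nimana, Paeko and Petrot proved strong convergence when this subset is bounded and the conjugate gradient parameter $\beta_n$ tends to zero. We prove a theorem which contains theirs, needs no boundedness, and allows $\beta_n\to1$. For a constant relaxation $\lambda$ and parameters $\alpha_n=An^{-a}$, $\beta_n=1-Bn^{-b}$ with $0<b\le1$, we determine when the method converges strongly for all problems. If $0<\lambda<1$ and $(a,b)\ne(3/2,1/2)$, this happens exactly when $b<a\le1+b$ and $a+b<2$. If $\lambda=1$, it happens exactly when $b<a<1$.

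*2020 Mathematics Subject Classification.* 47H09, 47J25, 65K10, 90C25.

*Key words and phrases.* Hybrid steepest descent, conjugate gradient direction, nonexpansive operator, strong convergence.

## 1. Introduction

Let $H$ be a real Hilbert space. We are concerned with the problem

$$
\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in X\cap\operatorname{Fix}(T),\end{array}\tag{1.1}
$$

under the following standing assumptions:

- (A1) $f:H\to\mathbb R$ is $m$-strongly convex and Fréchet differentiable, and $\nabla f$ is $L$-Lipschitz continuous.
- (A2) $T:H\to H$ is nonexpansive.
- (A3) $X\subset H$ is closed and convex, possibly unbounded, and $X\cap\operatorname{Fix}(T)\neq\emptyset$.

The unique solution $x^*$ is the feasible point satisfying

$$
\langle\nabla f(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in X\cap\operatorname{Fix}(T).\tag{1.2}
$$

The projected gradient method of Goldstein [5] needs the projection onto the feasible set, which is seldom available. For $X=H$, Yamada [16] replaced this projection by $T$. Iiduka and Yamada [10] then replaced the negative gradient by a conjugate gradient direction:

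$$
x_{n+1}=T(x_n+\mu\alpha_nd_n),\qquad d_{n+1}=-\nabla f(x_{n+1})+\beta_{n+1}d_n .
$$

Their convergence theorem assumes that $\beta_n\to0$ and that $(\nabla f(x_n))$ is bounded. The coefficient of the previous direction also tends to zero in the later variants [8, 9, 13].

The closest work to ours is that of Nimana, Paeko and Petrot [12], who considered the update

$$
x_{n+1}=P_X\big((1-\lambda_n)x_n+\lambda_nT(x_n+\mu\alpha_nd_n)\big).
$$

Their main result [12, Theorem 3.2] gives $x_n\to x^*$ when $X$ is bounded, $\mu<2m/L^2$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to0$, and $(\lambda_n)$ stays away from $0$ and $1$. Under these hypotheses $d_n+\nabla f(x_n)\to0$, so the earlier gradients act only as a vanishing error.

Our aim is to find out how much of the earlier gradients the method can retain. Theorem 3.2 contains the result of [12], removes the restrictions on $X$ and $\mu$, and permits $\beta_n\to1$. Theorem 4.1 shows that, for a constant relaxation and the power-type parameters of the abstract, its conditions are necessary for convergence on all problems, apart from one pair of exponents. For example, let $\alpha_n=1/n$ and $\beta_n=1-n^{-b}$ with $0<b<1$. With a constant relaxation in $(0,1)$ the method always converges strongly. Without relaxation it fails on some problem, for each such $b$.

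Three ideas are borrowed. Comparing the iterates with an approximating curve goes back to Halpern [7] and Lions [11]. Our energy function is modelled on those for inertial systems with a Newton-like correction term [1, 4]. Prescribing a nonconvergent orbit and then interpolating an objective is the strategy used for the heavy-ball method in [6].

## 2. Preliminaries

We refer to [3] for the following standard facts. The projection $P_X$ is firmly nonexpansive. The gradient $\nabla f$ is $m$-strongly monotone, the operator $I-t\nabla f$ is $(1-tm)$-Lipschitz continuous for $0<t\le1/L$, and

$$
\tfrac m2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .
$$

**Proposition 2.1** ([3, Corollary 4.28]). *If $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $y\in\operatorname{Fix}(T)$.*

The next fact follows by iterating its hypothesis; compare [15, Lemma 2.5].

**Proposition 2.2.** *Let $W_n\ge0$, $\varepsilon\ge0$ and $\sum c_n=\infty$. If $c_n\in[0,1]$ and $W_{n+1}\le(1-c_n)W_n+c_n\varepsilon$ for all large $n$, then $\limsup W_n\le\varepsilon$.*

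For the counterexamples we need Wells' extension theorem.

**Proposition 2.3** ([14]; see also [2]). *Let $E\subset H$ and $M>0$. Suppose that $F:E\to\mathbb R$ and $R:E\to H$ satisfy*

$$
F(y)\le F(x)+\tfrac12\langle R(x)+R(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|R(x)-R(y)\|^2
$$

*for all $x,y\in E$. Then $F$ has a differentiable extension to $H$ whose gradient is $M$-Lipschitz continuous and equals $R$ on $E$.*

For $\lambda\in(0,1]$, put

$$
\tilde S(x,u):=(1-\lambda)x+\lambda T(x-u/\lambda),\qquad S(x,u):=P_X\tilde S(x,u).
$$

Then $S(x^*,0)=x^*$, and $S$ is nonexpansive in $u$.

**Proposition 2.4.** *For two pairs $(x,u)$ and $(x',u')$, let $p=x-x'$, $\tilde p=\tilde S(x,u)-\tilde S(x',u')$ and $p^+=S(x,u)-S(x',u')$. Then*

$$
\|p^+\|^2\le\|p\|^2-2\langle u-u',p\rangle+\lambda^{-1}\|u-u'\|^2-Q,
$$

*where $Q:=\frac{1-\lambda}{\lambda}\|\tilde p-p\|^2+\|p^+-\tilde p\|^2\ge(1-\lambda)\|p^+-p\|^2$.*

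*Proof.* We have $\tilde p=(1-\lambda)p+\lambda q$ with $\|q\|\le\|p-(u-u')/\lambda\|$, and

$$
\|\tilde p\|^2=(1-\lambda)\|p\|^2+\lambda\|q\|^2-\tfrac{1-\lambda}\lambda\|\tilde p-p\|^2 .
$$

Combine this with $\|p^+\|^2\le\|\tilde p\|^2-\|p^+-\tilde p\|^2$. The lower bound on $Q$ is trivial if $\lambda=1$. Otherwise it follows from $\|y+y'\|^2\le\|y\|^2/\lambda+\|y'\|^2/(1-\lambda)$. □

**Proposition 2.5.** *For every $\varepsilon>0$ there is $K>0$ such that, for all $x\in X$,*

$$
\langle\nabla f(x),x-x^*\rangle\ge\tfrac m2\|x-x^*\|^2-\varepsilon-K\|x-Tx\|^2 .
$$

*Proof.* Otherwise, by strong monotonicity, there are $y_k\in X$ with

$$
\tfrac m2\|y_k-x^*\|^2+\varepsilon+k\|y_k-Ty_k\|^2<-\langle\nabla f(x^*),y_k-x^*\rangle .
$$

Hence $(y_k)$ is bounded and $y_k-Ty_k\to0$. A weak cluster point $y$ is feasible by Proposition 2.1 and satisfies $\langle\nabla f(x^*),y-x^*\rangle\le-\varepsilon$, contrary to (1.2). □

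## 3. The method and its convergence

We consider the method of [12] with wider ranges for its parameters.

> **Algorithm 1.**
>
> **Initialization:** Take $x_1\in H$, $\mu>0$, $(\lambda_n)\subset(0,1]$, $(\alpha_n)\subset(0,\infty)$ and $(\beta_n)\subset[0,\infty)$. Put $d_1:=-\nabla f(x_1)$.
>
> **Step 1:** $x_{n+1}:=P_X\big((1-\lambda_n)x_n+\lambda_nT(x_n+\mu\alpha_nd_n)\big)$.
>
> **Step 2:** $d_{n+1}:=-\nabla f(x_{n+1})+\beta_{n+1}d_n$. Increase $n$ by one and return to Step 1.

Define $s_1=\kappa_1=1$ and

$$
s_{n+1}:=1+\beta_{n+1}s_n,\qquad\kappa_{n+1}:=1-\beta_{n+1}\frac{\alpha_{n+1}}{\alpha_n}.
$$

Thus $s_n$ is the total weight of the gradients in $d_n$, and $\kappa_n$ is the rate at which $\alpha_nd_n$ forgets them. We use two alternative control conditions.

**(C1)** $0<\liminf\lambda_n\le\limsup\lambda_n<1$, $\ \sum\alpha_ns_n=\infty$, and $\alpha_ns_n\max_{k\le n}s_k^2\to0$.

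**(C2)** $\lambda_n\equiv\lambda\in(0,1]$, $\ 0<\kappa_n\le\bar\kappa<1$ for all large $n$, $\ \alpha_n/\kappa_n\to0$, and $\delta_n=o(\varrho_n)$, where

$$
\delta_n:=\Big|\frac{\alpha_{n+1}}{\alpha_n}-1\Big|+\Big|\frac{\kappa_{n+1}}{\kappa_n}-1\Big|,\qquad
\varrho_n:=\min\Big\{\frac{\alpha_n}{\kappa_n},\ \alpha_n+(1-\lambda)\sqrt{\alpha_n\kappa_n}\Big\}.
$$

**Remark 3.1.** (i) If $\limsup\beta_n<1$, then $(s_n)$ is bounded, and the step-size requirements in (C1) reduce to $\alpha_n\to0$ and $\sum\alpha_n=\infty$. So the hypotheses of [12, Theorem 3.2] imply (C1).

(ii) Condition (C2) asks for slowly varying parameters and in return allows a much longer memory. For $\alpha_n=1/n$, $\beta_n=1-n^{-b}$ with $b>0$, and a constant $\lambda<1$, (C1) requires $b<1/3$, while (C2) holds for all $b<1$.

(iii) The choice $X=H$, $\lambda=1$ is allowed in (C2). It gives the method of [10].

**Theorem 3.2.** *Assume (A1)–(A3) and either (C1) or (C2). Then, for every $\mu>0$ and $x_1\in H$, the sequence $(x_n)$ of Algorithm 1 converges strongly to $x^*$.*

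*Proof.* **Case I: (C1) holds.** Replacing $f$ by $\mu f$, we may take $\mu=1$. Put

$$
\gamma_n=\alpha_ns_n,\quad\theta_n=1/\max_{k\le n}s_k,\quad g_n=-d_n/s_n,\quad h_n=g_n-\nabla f(x_n),
$$

and let $e_n=x_n-x^*$ and $r_n=\|T(x_n-\gamma_ng_n)-x_n\|$. By (C1), $\gamma_n=o(\theta_n^2)$.

For $n\ge2$ we have $x_n\in X$, so $\|x_{n+1}-x_n\|\le r_n$. Step 2 of the algorithm gives

$$
h_{n+1}=(1-1/s_{n+1})\big(h_n+\nabla f(x_n)-\nabla f(x_{n+1})\big).
$$

Hence $\|h_{n+1}\|\le(1-\theta_{n+1})(\|h_n\|+Lr_n)$. By convexity of the square,

$$
\|h_{n+1}\|^2\le(1-\theta_{n+1})\big(\|h_n\|^2+L^2r_n^2/\theta_{n+1}\big).
$$

As $\theta_{n+1}\le\theta_n$, it follows that

$$
(\theta_{n+1}+\theta_{n+1}^2)\|h_{n+1}\|^2\le\theta_n\|h_n\|^2+L^2r_n^2.\tag{3.1}
$$

Choose $c>0$ with $\lambda_n(1-\lambda_n)\ge2c$ for large $n$. Proposition 2.4, applied with $\lambda=\lambda_n$ to $(x_n,\lambda_n\gamma_ng_n)$ and $(x^*,0)$, gives

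$$
\|e_{n+1}\|^2\le\|e_n\|^2-2\lambda_n\gamma_n\langle g_n,e_n\rangle+\gamma_n^2\|g_n\|^2-2cr_n^2 .
$$

Fix $\varepsilon>0$. Since $\|x_n-Tx_n\|\le r_n+\gamma_n\|g_n\|$, Proposition 2.5 yields

$$
\langle g_n,e_n\rangle\ge\tfrac m4\|e_n\|^2-\tfrac1m\|h_n\|^2-\varepsilon-2Kr_n^2-2K\gamma_n^2\|g_n\|^2 .
$$

Moreover $\|g_n\|\le\|\nabla f(x^*)\|+L\|e_n\|+\|h_n\|$ and $\gamma_n\to0$. Therefore, for large $n$,

$$
\|e_{n+1}\|^2\le(1-\tfrac{cm}2\gamma_n)\|e_n\|^2+\tfrac3m\gamma_n\|h_n\|^2+3\varepsilon\gamma_n-cr_n^2.\tag{3.2}
$$

Let $W_n=\|e_n\|^2+cL^{-2}(\theta_n+\theta_n^2)\|h_n\|^2$. From (3.1), (3.2) and $\gamma_n=o(\theta_n^2)$ we obtain, for large $n$,

$$
W_{n+1}\le(1-\tfrac{cm}2\gamma_n)W_n+3\varepsilon\gamma_n .
$$

Proposition 2.2 gives $\limsup W_n\le6\varepsilon/(cm)$. Since $\varepsilon$ is arbitrary, $x_n\to x^*$.

**Case II: (C2) holds.** After rescaling $f$, we may take $\lambda\mu=1$. With $u_n=-\alpha_nd_n$ and $u_0=0$, the algorithm reads

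$$
u_n=(1-\kappa_n)u_{n-1}+\alpha_n\nabla f(x_n),\qquad x_{n+1}=S(x_n,u_n).\tag{3.3}
$$

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $m,L,\lambda,\bar\kappa$ and $\|\nabla f(x^*)\|$.

*Step 1: an approximating curve.* For $0<\gamma\le\lambda/L$, the map $x\mapsto S(x,\gamma\nabla f(x))$ is a $(1-m\gamma)$-contraction. Let $z_\gamma\in X$ be its fixed point. Since $S$ is nonexpansive in $u$,

$$
\|z_\gamma-x^*\|\le\frac{\|\nabla f(x^*)\|}m,\qquad
\|z_\gamma-z_{\gamma'}\|\le\frac{|\gamma-\gamma'|}{m\gamma}\|\nabla f(z_{\gamma'})\|\le C\Big|\frac{\gamma'}\gamma-1\Big|.\tag{3.4}
$$

Apply Proposition 2.4 to $(z_\gamma,\gamma\nabla f(z_\gamma))$ and $(x^*,0)$. Here $p^+=p$, so

$$
2\gamma\langle\nabla f(z_\gamma),z_\gamma-x^*\rangle+\lambda\big\|T\big(z_\gamma-\tfrac\gamma\lambda\nabla f(z_\gamma)\big)-z_\gamma\big\|^2\le C\gamma^2 .
$$

As $\gamma\to0$, this gives $z_\gamma-Tz_\gamma\to0$ and $\limsup\langle\nabla f(z_\gamma),z_\gamma-x^*\rangle\le0$. By Proposition 2.5, $z_\gamma\to x^*$.

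*Step 2: an energy for fixed parameters.* Fix $\alpha>0$ and $\kappa\in(0,\bar\kappa]$, and put

$$
\gamma=\alpha/\kappa,\qquad\sigma=\sqrt{\alpha\kappa},\qquad z=z_\gamma .
$$

We assume that $\gamma$ is sufficiently small, in particular $\gamma\le\lambda$. Then $\alpha\le\sigma\le\kappa$, $\sigma^2\le\alpha$ and $\alpha^2=\gamma\sigma^2$. To a pair $(x,u)$ we attach

$$
e=x-z,\quad v=S(x,u)-x,\quad g=u/\gamma-\nabla f(z),\quad D=f(x)-f(z)-\langle\nabla f(z),e\rangle .
$$

A superscript $+$ refers to the next pair

$$
x^+=S(x,u),\qquad u^+=(1-\kappa)u+\alpha\nabla f(x^+),
$$

and $\Delta$ denotes the resulting increment. With $h=\nabla f(x^+)-\nabla f(z)$, we have

$$
e^+=e+v,\qquad g^+=(1-\kappa)g+\kappa h,\qquad u^+-u=\alpha(h-g).
$$

Apply Proposition 2.4 first to $(x,u),(z,\gamma\nabla f(z))$ and then to $(x^+,u^+),(x,u)$. This gives the first two relations below. The third is strong convexity, and the fourth is an expansion.

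$$
\begin{aligned}
\Delta\|e\|^2&\le-2\gamma\langle g,e\rangle+\lambda^{-1}\gamma^2\|g\|^2,\\
\Delta\|v\|^2&\le-2\alpha\langle h-g,v\rangle+\lambda^{-1}\alpha^2\|h-g\|^2-(1-\lambda)\|v^+-v\|^2,\\
\Delta D&\le\langle h,v\rangle-\tfrac m2\|v\|^2,\\
\Delta\langle g,e\rangle&=-\kappa\langle g,e\rangle+(1-\kappa)\langle g,v\rangle+\kappa\langle h,e^+\rangle .
\end{aligned}\tag{3.5}
$$

Define

$$
E=\kappa^2\|e\|^2+(1-\kappa)\big(\|v\|^2+2\alpha D\big)-2\alpha\langle g,e\rangle .
$$

When (3.5) is used to estimate $\Delta E$, the terms in $\langle g,e\rangle$, $\langle g,v\rangle$ and $\langle h,v\rangle$ cancel exactly. What remains is

$$
\Delta E\le-2\sigma^2\langle h,e^+\rangle-(1-\kappa)\big(m\alpha\|v\|^2+(1-\lambda)\|v^+-v\|^2\big)+\frac{\alpha^2}\lambda\big(\|g\|^2+\|h-g\|^2\big).
$$

Set

$$
Y=\sigma^2\|g\|^2,\qquad Z=\sigma^2\|e^+\|^2+\alpha\|v\|^2+(1-\lambda)\|v^+-v\|^2 .
$$

Since $\langle h,e^+\rangle\ge m\|e^+\|^2$ and $\|h\|\le L\|e^+\|$,

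$$
\Delta E\le-c_0Z+C\gamma(Y+Z),\qquad c_0:=(1-\bar\kappa)\min\{m,1\}.\tag{3.6}
$$

*Step 3: strict decrease.* Note that $\sigma^2\|e\|^2\le2Z$. Convexity of the squared norm, the first line of (3.5), and the identity $\Delta\langle v,e\rangle=\|v\|^2+\langle v^+-v,e^+\rangle$ give, respectively,

$$
\begin{gathered}
\alpha\,\Delta\|g\|^2\le-Y+L^2Z,\qquad\kappa^2\Delta\|e\|^2\le2Y+2Z,\\
-(1-\lambda)\sigma\,\Delta\langle v,e\rangle\le-(1-\lambda)\sigma\|v\|^2+Z .
\end{gathered}\tag{3.7}
$$

Let $\eta=c_0/(3L^2+4)$ and $0<\eta'\le\eta$, and define

$$
\begin{aligned}
V&=E+\eta\big(3\alpha\|g\|^2+\kappa^2\|e\|^2\big)-\eta'(1-\lambda)\sigma\langle v,e\rangle,\\
N&=\|v\|^2+(\alpha+\kappa^2)\|e\|^2+\alpha\|g\|^2 .
\end{aligned}
$$

Multiplying the first line of (3.5) by $\kappa$ gives a lower bound for $-2\alpha\langle g,e\rangle$. It yields

$$
E\ge\|v+\kappa e\|^2+(1-\kappa)m\alpha\|e\|^2-\lambda^{-1}\gamma\alpha\|g\|^2 .
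$$

Also $\sigma|\langle v,e\rangle|\le N$. We can therefore fix $\eta'$, independently of $\alpha$ and $\kappa$, so that for all small $\gamma$

$$
cN\le V\le CN.\tag{3.8}
$$

By (3.6) and (3.7), for small $\gamma$,

$$
\Delta V\le-\tfrac\eta2(Y+Z)-\eta'(1-\lambda)\sigma\|v\|^2 .
$$

The number $\varrho=\min\{\gamma,\alpha+(1-\lambda)\sigma\}$ satisfies $\varrho\alpha\le2\sigma^2$ and $\varrho\kappa^2\le\sigma^2$. Thus the right-hand side is at most $-c\varrho N$, and

$$
V^+\le(1-c\varrho)V.\tag{3.9}
$$

*Step 4: varying the parameters.* Keep $(x,u)$ fixed, and change $\alpha$ and $\kappa$ by relative amounts at most $\delta\le1/2$, within the range considered above. The vector $v$ does not change. The number $\gamma$ and the coefficients in $V$ change by relative amounts at most $C\delta$. By (3.4), the changes in $e$, $g$ and $D$ are at most $C\delta$, $C\delta(1+\|g\|)$ and $C\delta(1+\|e\|)$, respectively. Consequently $V$ changes by at most

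$$
C\delta(N+\alpha+\kappa^2).\tag{3.10}
$$

Let $U_n$ be the value of $V/(\alpha+\kappa^2)$ at the pair $(x_{n-1},u_{n-1})$ with parameters $(\alpha_n,\kappa_n)$. By (3.3), the next pair is $(x_n,u_n)$. So (3.8)–(3.10) and $\delta_n=o(\varrho_n)$ give, for large $n$,

$$
U_{n+1}\le(1+C\delta_n)(1-c\varrho_n)U_n+C\delta_n\le(1-\tfrac c2\varrho_n)U_n+C\delta_n .
$$

Furthermore $|\varrho_{n+1}/\varrho_n-1|\le C\delta_n=o(\varrho_n)$. Hence $1/\varrho_{n+1}-1/\varrho_n\to0$, so $n\varrho_n\to\infty$ and $\sum\varrho_n=\infty$. Proposition 2.2 now shows that $U_n\to0$. By (3.8), $\|x_{n-1}-z_{\alpha_n/\kappa_n}\|^2\le CU_n$, and Step 1 completes the proof. □

## 4. Some consequences and their sharpness

In this section $\mu>0$ is fixed, $\lambda_n\equiv\lambda$, and for all large $n$

$$
\alpha_n=An^{-a},\qquad\beta_n=1-Bn^{-b},\qquad\text{where }A,B,a>0,\quad0<b\le1.\tag{4.1}
$$

We call the parameters *admissible* if Algorithm 1 converges strongly to $x^*$ in every real Hilbert space, for all $f,T,X$ satisfying (A1)–(A3) and all starting points. The constants $m$ and $L$ are arbitrary here and are not tied to $\mu$.

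**Theorem 4.1.** *Assume (4.1).*

1. *If $\lambda=1$, the parameters are admissible if and only if $b<a<1$.*
2. *If $0<\lambda<1$ and $(a,b)\ne(3/2,1/2)$, they are admissible if and only if $b<a\le1+b$ and $a+b<2$.*
3. *If $0<\lambda<1$ and $(a,b)=(3/2,1/2)$, they are not admissible when $B$ is sufficiently small, depending on $\lambda$.*

*In each stated case of failure there is a counterexample with $X$ bounded.*

*Proof.* The quantity $(n+1)^b-\beta_{n+1}n^b$ has a positive limit. Comparing the recursion for $s_n$ with small and large multiples of $n^b$ therefore gives $s_n\asymp n^b$. For large $n$ we also have $\kappa_n=\kappa(n)$, where

$$
\kappa(t)=1-(1-Bt^{-b})(1-1/t)^a\sim B't^{-b}.
$$

Here $B'=B$ if $b<1$, and $B'=B+a$ if $b=1$.

**Sufficiency.** We have $\delta_n=O(1/n)$ and

$$
\varrho_n\asymp\min\big\{n^{b-a},\ n^{-a}+(1-\lambda)n^{-(a+b)/2}\big\}.
$$

Thus (C2) holds in both stated regions, except on the edge $\lambda<1$, $a=1+b$, $b<1/2$. On that edge $\alpha_ns_n\asymp1/n$ and $\max_{k\le n}s_k^2=o(n)$, so (C1) holds. Theorem 3.2 applies.

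**Necessity of $b<a\le1+b$.** Let $H=\mathbb R$, $X=[-1,1]$, $x_1=1$ and $f(x)=c(x+2)^2/2$ with $c>0$. Then $cs_n\le-d_n\le3cs_n$.

For $T=-I$, convergence to $x^*=0$ forces $\alpha_nd_n\to0$, and hence $a>b$. For $T=I$ we have $x^*=-1$ and $|x_{n+1}-x_n|\le3c\mu\alpha_ns_n$. If $a>1+b$ and $c$ is small, these steps sum to less than $2$, so $x_n\not\to x^*$.

**The remaining cases.** We now assume $b<a\le1+b$, together with either $\lambda=1$, $a\ge1$, or $\lambda<1$, $a+b\ge2$. In the latter case $a>1$. We construct an orbit on a unit sphere, compute the gradients that would generate it, and show that they come from a function satisfying (A1).

*Step 1: scales.* Since $f$ can be multiplied by any positive constant, we may assume $\lambda\mu=1$ and give $A$ any positive value. The algorithm is then (3.3). Let $\varepsilon\in(0,1/2)$, to be fixed below independently of $A$ and $B$. Put

$$
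\alpha(t)=At^{-a},\qquad w=\frac{a+b-1}2>0,\qquad\omega(t)=\Big(\frac{2AB'}\varepsilon\Big)^{1/2}t^{-w}.
$$

We choose $A$ so that, for all large $t$,

$$
\alpha\kappa t\le\varepsilon\omega^2,\qquad\omega\le\varepsilon\alpha t,\qquad\big(\alpha+(1-\lambda)\omega^2\big)t\le\varepsilon.\tag{4.2}
$$

The first inequality always holds. The second is automatic unless $a=1+b$, in which case $A\ge2B'/\varepsilon^3$ suffices. The third is automatic unless $\lambda=a=1$, or $\lambda<1$ and $a+b=2$; in those cases a small $A$ suffices. Both restrictions occur together only for $\lambda<1$ and $(a,b)=(3/2,1/2)$. There $A=2B/\varepsilon^3$ works provided $8B^2\le\varepsilon^5$.

Since $\kappa t\ge1$ for large $t$, (4.2) implies

$$
\alpha\le\varepsilon\omega^2,\qquad1/t\le\kappa\le\varepsilon^2\omega.\tag{4.3}
$$

*Step 2: the orbit.* Regard $H_0=L^2((0,1);\mathbb C)$, with variable $\xi$, as a real Hilbert space. Fix a real $\chi\in C_c^\infty(1,2)$ with $\int\chi^2=1$, and a primitive $J$ of $\alpha$. For large $t$ define

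$$
p(t,\xi)=\omega^{-1/2}\chi(\xi/\omega),\qquad\Phi(t,\xi)=\xi t+J(t)/\xi,\qquad x(t)=p\,e^{i\Phi}.
$$

Primes on functions denote derivatives in $t$. We have

$$
\|x\|=1,\qquad x'=\big(p'+i(\xi+\alpha/\xi)p\big)e^{i\Phi},\qquad\langle x,x'\rangle=0,\qquad\|x'\|\ge\omega .
$$

Let $\nu(t)>0$ be asymptotic to a multiple of a power of $t$. For a scalar or $H_0$-valued function $\phi$, we write $\phi=\mathcal O(\nu)$ if, for each $j\ge0$,

$$
\|\phi^{(j)}(t)\|\le C_j\,\nu(t)\,\omega(t)^j\quad\text{for all large }t.
$$

From now on, the constants $c,C,C_j$ depend only on $j,a,b,\lambda,\chi$, and not on $\varepsilon,A,B$. The threshold for $t$ may depend on all the data.

These estimates can be multiplied, by Leibniz' rule, and differentiation multiplies the bound by $\omega$. All vector functions below are supported in $[\omega/2,3\omega]$. So multiplication by a function of $\xi$ bounded by $C\xi^k$ multiplies the bound by $\omega^k$, and multiplication by $e^{i\xi t}$ preserves it. By (4.3), $\alpha^{\pm1}=\mathcal O(\alpha^{\pm1})$ and $\kappa=\mathcal O(\kappa)$. If $\phi=\mathcal O(\nu)$, Taylor's formula and $\kappa\le\omega$ give

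$$
\mathcal L\phi(t):=\phi(t)-(1-\kappa(t))\phi(t-1)=\phi'+\kappa\phi+\mathcal O(\nu\omega^2).\tag{4.4}
$$

Write $x=e^{i\xi t}y$, where $y=pe^{iJ/\xi}$. Since $\|p^{(j)}\|\le C_jt^{-j}$ and $1/t\le\alpha/\omega\le\omega$, we have $\|y^{(j)}\|\le C_j(\alpha/\omega)^j$. In particular,

$$
x=\mathcal O(1),\qquad y'=\mathcal O(\alpha/\omega),\qquad y(t+1)-y(t)=y'+\mathcal O(\alpha).
$$

*Step 3: the directions.* Let $\tau=e^{i\xi/\lambda}$ and $q=1-\lambda+\lambda\tau$, so that $|q-e^{i\xi}|\le C(1-\lambda)\xi^2$. Define

$$
\bar u(t)=\tau^{-1}\big(qx(t)-x(t+1)\big).
$$

The expression in parentheses equals $(q-e^{i\xi})x-e^{i\xi(t+1)}(y(t+1)-y(t))$. By the last inequality in (4.2),

$$
\bar u=-(p'+i\alpha p/\xi)e^{i\Phi}+\mathcal O(\varepsilon/t)=\mathcal O(\alpha/\omega).
$$

Apply (4.4) to $\bar u$. By (4.2) and (4.3), each of $\kappa\alpha/\omega$, $\alpha\omega$, $\alpha/(\omega t)$ and $t^{-2}$ is at most $\varepsilon\omega/t$. Hence

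$$
P:=\mathcal L\bar u-\alpha x=\big(\alpha^2p/\xi^2-i\xi p'\big)e^{i\Phi}+\mathcal O(\varepsilon\omega/t)=\mathcal O(\varepsilon\alpha).
$$

Put $M=\int r^2\chi(r)^2dr\ge1$. Differentiating $\int p^2d\xi=1$ and $\int\xi^2p^2d\xi=M\omega^2$, we obtain

$$
\langle P,x'\rangle=\int\Big(\frac{\alpha^2}{\xi^2}-\xi^2-\alpha\Big)pp'\,d\xi+O\Big(\frac{\varepsilon\omega^2}t\Big)=\big(wM+O(\varepsilon)\big)\frac{\omega^2}t .
$$

So, for small $\varepsilon$, the function $\theta:=\langle P,x'\rangle/\|x'\|^2$ is positive for large $t$. Since $\|x'\|\ge\omega$, the quotient rule gives $\theta=\mathcal O(\varepsilon\alpha/\omega)$. Set

$$
u(t)=\bar u(t)-\theta(t)\tau^{-1}x(t+1)=\bar u-\theta x+\mathcal O(\varepsilon\alpha).
$$

Then $qx(t)-\tau u(t)=(1+\theta(t))x(t+1)$. If $X_0$ is the closed unit ball of $H_0$, positivity of $\theta$ gives

$$
x(t+1)=P_{X_0}\big((1-\lambda)x(t)+\lambda\tau\,(x(t)-u(t)/\lambda)\big).\tag{4.5}
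$$

Define $R$ by $\mathcal Lu=\alpha(x+R)$. By (4.4),

$$
\alpha R=P-\theta x'-(\theta'+\kappa\theta)x+\mathcal O(\varepsilon\alpha\omega).
$$

Both $P-\theta x'$ and $x$ are orthogonal to $x'$. Therefore

$$
R=\mathcal O(\varepsilon),\qquad|\langle R,x'\rangle|\le C\varepsilon\omega^2.\tag{4.6}
$$

*Step 4: interpolation inequalities.* Let $n<k$ be large integers, and put $h=\omega(n)(k-n)$ and $\ell=\min\{1,h\}$. Since $\omega$ decreases and $k-n\ge1$, Taylor's formula and (4.6) give

$$
\|R(k)-R(n)\|\le C\varepsilon\ell,\qquad|\langle R(n),x(k)-x(n)\rangle|\le C\varepsilon\ell^2.\tag{4.7}
$$

We claim that $\|x(k)-x(n)\|\ge c\ell$. Pointwise in $\xi$,

$$
|x(k)-x(n)|\ge\big|p(n,\xi)\sin\big(\Phi(k,\xi)-\Phi(n,\xi)\big)\big| .
$$

Substituting $\xi=\omega(n)r$, we find

$$
\|x(k)-x(n)\|^2\ge I(h,g):=\int_1^2\chi(r)^2\sin^2\big(h(r+g/r)\big)\,dr,
$$

where $g=(J(k)-J(n))/(\omega(n)^2(k-n))$ lies in $[0,1/2]$ by (4.3).

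The function $I$ is continuous and positive on $(0,\infty)\times[0,1/2]$. As $h\to0$, the ratio $I/h^2$ converges uniformly in $g$ to a limit that is at least $1$. As $h\to\infty$, integration by parts shows that $I\to1/2$ uniformly in $g$, because the derivative of $r+g/r$ is at least $1/2$. Thus $I\ge c\ell^2$, which proves the claim.

By the claim and (4.7), we can fix $\varepsilon$ small and then $n_0$ so that Steps 2 and 3 apply for $t\ge n_0$ and, for $k>n\ge n_0$,

$$
\begin{aligned}
\|R(k)-R(n)\|&\le\tfrac1{10}\|x(k)-x(n)\|,\\
|\langle R(k)+R(n),x(k)-x(n)\rangle|&\le\tfrac1{10}\|x(k)-x(n)\|^2 .
\end{aligned}\tag{4.8}
$$

*Step 5: the initial iterations and the objective.* For $n\ge n_0$, put $x_n=x(n)$ and $u_n=u(n)$. For $1\le n<n_0$, put $x_n=x_{n_0}$ and $u_n=\tau^{-1}(q-1)x_{n_0}$. These sequences satisfy the recursion (4.5) for every $n\ge1$. With $u_0=0$, define $R_n$ by

$$
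u_n=(1-\kappa_n)u_{n-1}+\alpha_n(x_n+R_n).\tag{4.9}
$$

Then $R_n=R(n)$ for $n>n_0$, so $(R_n)$ is bounded.

We add one coordinate to separate the first $n_0$ points. Let $(\zeta_n)$ be generated by (3.3) from $\zeta_1=1$ for the scalar problem with objective $\eta^2\zeta^2/2$, operator $I$ and set $[0,1]$. This sequence is nonincreasing. For a sufficiently small $\eta>0$, which we fix, it satisfies $\zeta_1>\dots>\zeta_{n_0+1}$.

In $H=H_0\times\mathbb R$ consider the distinct points $(x_n,\Gamma\eta\zeta_n)$ and the vectors $(R_n,0)$. If $\Gamma$ is large, they satisfy the inequalities (4.8) for all $k>n\ge1$. For $n>n_0$ this holds because only the right-hand sides increase. For $n\le n_0$ the left-hand sides are bounded independently of $k$ and $\Gamma$, while the distances are at least $\Gamma\eta(\zeta_n-\zeta_{n+1})$.

Proposition 2.3, with all function values zero and Lipschitz constant $1/2$, now gives a function $F$ on $H$ with $\frac12$-Lipschitz gradient and $\nabla F(x_n,\Gamma\eta\zeta_n)=(R_n,0)$. Define

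$$
f(x,\zeta)=\tfrac12\|x\|^2+\tfrac12\eta^2\zeta^2+F(x,\eta\zeta),\qquad T(x,\zeta)=(\tau x,\zeta),\qquad X=X_0\times[0,\Gamma].
$$

These data satisfy (A1)–(A3), the set $X$ is bounded, and

$$
\nabla f(x_n,\Gamma\zeta_n)=(x_n+R_n,\ \eta^2\Gamma\zeta_n).
$$

By (4.5) and (4.9), Algorithm 1 started at $(x_1,\Gamma)$ generates $(x_n,\Gamma\zeta_n)$. Since $\tau\ne1$ almost everywhere, $\operatorname{Fix}(T)=\{0\}\times\mathbb R$. As $\|x_n\|=1$, every iterate is at distance $1$ from the feasible set. Hence the parameters are not admissible. □

## 5. Conclusion

Under either (C1) or (C2), the relaxed hybrid steepest descent method with conjugate gradient direction converges strongly, with no boundedness assumption, no upper bound on $\mu$, and no need for $\beta_n$ to vanish. For a constant relaxation and the parameters (4.1), these conditions describe exactly when the method converges strongly for all problems, and relaxation strictly enlarges that region. The one case we have not fully decided is $0<\lambda<1$ with $(a,b)=(3/2,1/2)$, where failure is proved only for small $B$.
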